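# Constant Regret with Unknown Dynamics and Unmeasured Time-Varying Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient laws and high-order tuners learn with constant regret however the features vary in time. Their proofs require that the tuner measure the features, and that the error dynamics be known or strictly positive real. We show that neither requirement is necessary. We construct a randomized tuner that observes only the magnitude of the error, and we give a global Lyapunov function for it. For regression with $N$ parameters and arbitrary bounded hidden features, its expected squared error, summed over all time, is $O(N^3)$. For exogenous features the same bound holds when the error passes through an unknown stable linear system of any order, relative degree, sign and delay, provided the system has no zeros on the imaginary axis. No excitation is assumed. Randomization is essential: in the regression problem, every deterministic tuner has regret of order at least $T^{1-2/N}$ over $T$ steps.

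## 1 Introduction

Adaptive control offers a guarantee that is rare in online learning. If some parameter fits the data exactly, then the squared error accumulated over an infinite horizon is finite, whatever the features do. Gaudio, Gibson, Annaswamy and Bolender [1] describe this as constant regret. They prove it for high-order tuners in two settings: regression with time-varying features, and an error model in which the features act through a dynamical system. Later work treats discrete time [2] and regret for nonlinear plants [3].

The tuners in [1] need two kinds of information. They multiply the error by the feature, so the feature must be measured. They also use the plant model to form an error signal whose dynamics are strictly positive real (SPR). The second requirement is a basic limitation of adaptive systems. If the phase of the error dynamics is wrong by more than $90^\circ$ at some frequency, then features at that frequency can destabilize a gradient law [4, 5].

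Each of the standard remedies keeps some prior knowledge. The augmented error [6] and Morse's high-order tuner [7] handle dynamics that are not SPR, but use a model of them. Nussbaum gains [8] handle an unknown constant sign. Wang, Pin, Serrani and Parisini [9] remove SPR-like conditions for unknown stable plants when the features are sinusoids.

Model-free methods need much less information, and give weaker guarantees. Extremum seeking is usually analyzed for a fixed or slowly varying cost [10]. Under time-varying control directions it gives practical stability [11]. Bandit methods allow arbitrary time variation and do not assume an exact parameter, but their regret bounds grow like $\sqrt T$ [12, 13, 14].

This paper shows that a model-free tuner can have the constant regret of a model-based one. The tuner is told one number per step, the size of the error.

1. For regression, its expected regret over the infinite horizon is $O(N^3)$, even if the features are hidden and depend on the past (Theorem 1). This yields global adaptive tracking when the control direction is unknown and may change at every step (Corollary 1).
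2. For dynamical error models with exogenous features, the regret is again $O(N^3)$, with no SPR or minimum phase condition (Theorem 2). A version with no design parameters has almost surely finite regret for all the plants considered (Corollary 2).
3. In the regression problem with $N\ge3$, no deterministic tuner has constant regret, and randomized tuners must pay nearly $N^2$ (Theorem 3).

To our knowledge, these are the first horizon-independent regret bounds for arbitrary time-varying features when the tuner has neither the features nor the dynamics.

Section 2 sets up the two error models and Section 3 derives the tuner. Section 4 states the guarantees, and Section 5 compares them with other approaches. All proofs are in the appendix.

## 2 Warmup: two error models and what their tuners must know

The unknown parameter is $\theta^*\in\mathbb R^N$, and $\tilde\theta=\theta-\theta^*$. Except in Corollary 2, we scale the problem so that $\|\theta^*\|\le1$.

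### 2.1 Time-varying regression

At step $k=0,1,\dots$ the tuner applies $\theta_k$, and the error is

$$e_k=\Phi_k\tilde\theta_k+d_k,\qquad \|\Phi_k\|\le \tfrac13. \tag{1}$$

Here $\Phi_k$ is a feature matrix and $d_k$ is a disturbance. The bound $1/3$ only fixes the units of $e_k$. Scalar regression is the case $\Phi_k=\phi_k^T$.

The gradient law needs the vector $\Phi_k^Te_k$. Our tuner observes only $\|e_k\|$. The pair $(\Phi_k,d_k)$ may depend on $\theta^*$ and on the whole past, including the state of the tuner. It may not depend on the random vector that the tuner draws at step $k$. We write $\mathcal F_k$ for everything determined before that draw.

### 2.2 Dynamical error models

The dynamical model in [1] is $\dot e=Ae+b\,\tilde\theta^T\phi$, and its high-order tuner is

$$\dot\vartheta=-\gamma\phi\, e^TP_0b,\qquad \dot\theta=-\beta(\theta-\vartheta)(1+\mu\phi^T\phi), \tag{2}$$

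where $P_0$ solves a Lyapunov equation for $A$. Implementing (2) takes $A$, $b$, $\phi$ and the full state $e$.

We consider the more general model

$$e=\mathcal W[\tilde\theta^T\phi]+e^0+d,\qquad t\ge0. \tag{3}$$

The operator $\mathcal W$ is linear and causal, $e^0$ is the response to initial conditions, and $d$ is a disturbance. The feature $\phi$ is any measurable signal with $\|\phi(t)\|\le1$. The data $\mathcal W,\phi,e^0,d$ are exogenous: they are fixed before the tuner runs. We have two classes of operators in mind.

- **(O) Output error.** $\mathcal W$ has transfer function $\mathrm e^{-hs}W(s)$, where $h\ge0$ and $W$ is a stable proper rational function, scalar or vector valued, with $W(i\omega)\ne0$ for every real $\omega$.
- **(S) State error.** $y=\mathcal Wv$ solves $\dot y=A(t)y+b(t)v$ with $y(0)=0$, where $A(t)$ is uniformly exponentially stable and $b(t)$ is bounded and measurable.

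Class (O) allows any relative degree and any zeros in the open right half plane. Class (S) contains the dynamics of [1], and lets $b(t)$ change sign arbitrarily often.

Write $\|y\|_k=(\int_k^{k+1}\|y(t)\|^2dt)^{1/2}$. The tuner observes only the numbers $\|e\|_k$.

## 3 Deriving the tuner from a variational problem

### 3.1 Time-varying regression

The state of the tuner is a Gaussian distribution with mean $\vartheta$ and precision matrix $P$. We maintain $\|\vartheta\|\le1$ and $P\succeq NI$, starting from $\vartheta=0$ and $P=NI$. The applied parameter is a sample:

$$\theta=\vartheta+P^{-1/2}\xi,\qquad \xi\sim\mathsf N(0,I). \tag{4}$$

Consider minimizing $J=\mathbb E f(\|e\|)$ over Gaussian distributions, for an increasing function $f$. Put $F=f(\|e\|)$. The gradients of $J$ in the mean and in the covariance are

$$\mathbb E[FP^{1/2}\xi]\qquad\text{and}\qquad \tfrac12\mathbb E[FP^{1/2}(\xi\xi^T-I)P^{1/2}].$$

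Both can be estimated without the features. Updates built from these estimates are used in natural evolution strategies [15] and in second-order bandit methods [16, 12].

The choice of $f$ decides whether exploration has finite total cost. As a heuristic, take $N=1$, a constant feature and $\vartheta=\theta^*$. With $f(x)=x^2$ the precision grows like $k$, so the cost $\sum_k1/P_k$ diverges. With $f(x)=x$ it grows like $k^2$, so the cost is finite. We use the bounded score

$$f_\tau(x)=\mathrm e^{-\tau}-\mathrm e^{-\sqrt{\tau^2+x^2}},\qquad 0\le\tau\le1. \tag{5}$$

It is close to $x$ for $\tau\ll x\ll1$. The floor $\tau$ acts as a soft dead zone.

Fix a gain $\gamma\in(0,1]$ and set $\beta=\gamma/(8N)$. Given a score $F\in[0,1]$, compute

$$P'=(1-\beta F)P+\beta F\,P^{1/2}\xi\xi^TP^{1/2},\qquad
\vartheta'=\vartheta-\frac{\gamma F\,(\theta-\vartheta)}{1+\beta F(\|\xi\|^2-1)}. \tag{6}$$

The new state is

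$$\vartheta^+=\arg\min_{\|x\|\le1}(x-\vartheta')^TP'(x-\vartheta'),\qquad P^+=P'\vee NI, \tag{7}$$

where $P'\vee NI$ raises every eigenvalue of $P'$ below $N$ to $N$.

The **regression tuner** performs (4), (6) and (7) at every step, with a fresh $\xi$ and with $F=f_\tau(\|e_k\|)$.

### 3.2 Dynamical error models

With dynamics, the measured error also contains transients from earlier parameters. Holding the parameter for a long time suppresses them, but delays the reaction to new features. We therefore use random holding times, and resolve small errors only after long holds.

Fix an integer $H\ge3$ and set $\gamma=1/(NH^3)$. Call $[k,k+1]$ block $k$. A *round* begins at time $0$, and a new round begins at each later integer time independently with probability $1/H$. At the start of a round the tuner draws one sample (4). This sample is $\theta_k$ for every block $k$ of the round.

The applied parameter moves smoothly between samples. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\theta_{-1}=\theta_0$, set

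$$\theta(t)=\theta_{k-1}+\chi(t-k)(\theta_k-\theta_{k-1}),\qquad k\le t\le k+1. \tag{8}$$

As in Morse's tuner [7], smoothness of $\theta$ is what accommodates high relative degree.

When a round of length $j$ ends with block $k$, the tuner applies (6) and (7) with

$$F=\begin{cases}f_{\tau_j}(\|e\|_k/H),&j>H,\\ 0,&j\le H,\end{cases}
\qquad \tau_j=\max\{\tau,\mathrm e^{-8j/H}\}. \tag{9}$$

This is the **dynamical tuner**. Its only design parameters are $H$ and $\tau$.

## 4 Stability and regret

Both tuners are analyzed with the function

$$V=(\vartheta-\theta^*)^TP(\vartheta-\theta^*)+16N\operatorname{tr}\big[(P/N)^{-1/4}\big]. \tag{10}$$

It is nonnegative, and its initial value is at most $17N^2$. The second term pays for all future exploration.

Put $c_0=1/2000$. When there is no disturbance we allow $\tau=0$ and read $\|d\|^2/\tau$ as zero. Otherwise $\tau>0$.

**Theorem 1 (Regression with hidden features).** *Apply the regression tuner with $\gamma=c_0/(32N)$ to (1). If $d_k=0$ and $\tau=0$, then*

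$$\mathbb E[V_{k+1}-V_k\mid\mathcal F_k]\le-\frac{c_0\gamma}{2}\,\mathbb E[\|e_k\|^2\mid\mathcal F_k].$$

*Consequently $\mathbb E\sum_{k\ge0}\|e_k\|^2\le CN^3$, and $e_k\to0$ almost surely. In general, for every $T$,*

$$\mathbb E\sum_{k<T}\|e_k\|^2\le C\Big(N^3+\tau^2T+\tau^{-1}\,\mathbb E\sum_{k<T}\|d_k\|^2\Big).$$

*The constant $C$ is absolute.*

Since the features may depend on the past, the theorem applies in closed loop.

**Corollary 1 (Unknown, switching control direction).** *Consider*

$$x_{k+1}=A_mx_k+r_k+B_k(u_k-\varphi_k\theta^*),\qquad u_k=\varphi_k\theta_k,$$

*where $A_m$ is known and Schur stable, and $r_k$ is known and bounded. The matrices $B_k$ and $\varphi_k$ are $\mathcal F_k$-measurable, $B_k$ is unknown, and $\|B_k\varphi_k\|\le L(1+\|x_k\|)$. Run the tuner of Theorem 1 with $\tau=0$ on*

$$e_k=\frac{x_{k+1}-A_mx_k-r_k}{3L(1+\|x_k\|)}.$$

*Then almost surely $x_k$ is bounded, and its difference from any solution of $\hat x_{k+1}=A_m\hat x_k+r_k$ is square summable.*

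For the dynamical model, write (8) as $\theta(t)=\sum_{l\ge0}\chi_l(t)\theta_l$, where

$$\chi_0(t)=\chi(t+1)-\chi(t-1),\qquad \chi_l(t)=\chi(t-l)-\chi(t-l-1)\quad(l\ge1).$$

**Definition 1.** Let $\kappa\ge1$ and $0<\rho<1$. The model (3) is *$(\kappa,\rho)$-regular* if $\|e^0\|_k\le\kappa\rho^k$ for all $k$ and, for every bounded measurable scalar signal $v$ on $[0,\infty)$ and all $0\le l\le k$,

$$\|\mathcal W[\chi_lv]\|_k\le\kappa\rho^{k-l}\min\Big\{\sup|v|,\ \sum_{u\ge0}\rho^{|u-l|}\|\mathcal Wv\|_u\Big\}. \tag{11}$$

The first bound in (11) is fading memory. The second says that an input with a small response still has a small response after it is smoothly windowed.

**Proposition 1.** *Every model of class (O) or (S) is $(\kappa,\rho)$-regular for some $\kappa$ and $\rho$.*

**Theorem 2 (Unknown dynamics and hidden features).** *There are constants $H_0$ and $C$, depending only on $\kappa$ and $\rho$, with the following property. Apply the dynamical tuner with $H\ge H_0$ to a $(\kappa,\rho)$-regular model. If $d=0$ and $\tau=0$, then*

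$$\mathbb E\int_0^\infty\|e(t)\|^2dt\le CH^7N^3.$$

*In general, for every integer $T\ge1$,*

$$\mathbb E\int_0^T\|e\|^2dt\le CH^2\Big(H^5N^3+\tau T+\tau^{-1}\int_0^T\|d\|^2dt\Big). \tag{12}$$

If $\|d(t)\|\le\delta\le1$, the choice $\tau=\delta$ gives a long-run mean squared error $O(\delta)$, with a constant independent of $N$. In the absence of disturbances, the remaining prior bounds can be removed by restarting.

**Corollary 2 (A universal tuner).** *There is a randomized tuner, depending only on $N$ and observing only the energy of the error over unit intervals, such that*

$$\int_0^\infty\|e(t)\|^2dt<\infty\quad\text{almost surely}$$

*for every plant of class (O) or (S), every initial condition, every $\theta^*\in\mathbb R^N$ and every bounded exogenous feature signal, when $d=0$.*

## 5 Comparison with other approaches

| Approach | Tuner uses | Knowledge of dynamics | Features | Guarantee |
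|---|---|---|---|---|
| Gradient and high-order tuners [1] | features, state error | $A$ and $b$ | arbitrary | $O(1)$ regret |
| Adaptive feedforward [9] | frequency, output error | stable, otherwise uncertain | sinusoidal | error tends to zero |
| Bandit optimization [12] | loss value | static problem | arbitrary, hidden | $\tilde O(\sqrt T)$ regret |
| Theorems 1 and 2 | error magnitude | none beyond a bound $H$ | arbitrary, hidden | $O(1)$ expected regret |

The tuners of [1] are deterministic, and their regret does not depend on $N$. Both properties are necessarily lost when the features are hidden.

**Theorem 3 (Lower bounds).** *Consider (1) with $d_k=0$, and tuners that observe only $\|e_k\|$.*

*(a) For every deterministic tuner and every $T\ge1$, there are a parameter and a scalar-output feature sequence with $\sum_{k<T}e_k^2\ge T^{1-2/N}/36$.*

*(b) There is an absolute $c>0$ such that, for all large $N$ and every randomized tuner, some parameter and some fixed sequence of feature matrices give $\mathbb E\sum_k\|e_k\|^2\ge cN^2/\log N$.*

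Part (a) covers every deterministic dither, including sinusoids, and holds even if the sign of the error is revealed.

## 6 Conclusions and related work

Constant regret does not require passivity, a model of the error dynamics, or measured features. When an exact parameter exists, random exploration can replace all three at a cost polynomial in the dimension.

Several ingredients come from earlier work. Gaussian updates of a mean and a covariance appear in [15, 16, 12]. Potentials built from matrix powers, in place of the log determinant, appear in [17]. Random update times were used to handle memory in [13]. Simchowitz [18] used invertibility of a transfer function to control memory effects. Horizon-independent loss is known in contextual search [19], where the features are observed. The new elements are the score (5), the global Lyapunov inequality for (10), and the coupling (9) between holding time and resolution.

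Some questions remain. Theorem 2 does not cover imaginary-axis zeros, or features that depend on the plant state. State-dependent features are covered only in the setting of Theorem 1 and Corollary 1. The optimal dependence on $N$ lies between $N^2/\log N$ and $N^3$. The applied parameter has Gaussian tails and $\mathbb E\|\theta\|^2\le2$, but no deterministic bound. Finally, our constants are large, and we make no claim about practical performance.

## References

1. J. E. Gaudio, T. E. Gibson, A. M. Annaswamy and M. A. Bolender, "Provably correct learning algorithms in the presence of time-varying features using a variational perspective," arXiv:1903.04666, 2019.
2. J. E. Gaudio, A. M. Annaswamy, J. M. Moreu, M. A. Bolender and T. E. Gibson, "Accelerated learning with robustness to adversarial regressors," arXiv:2005.01529, 2020.
3. N. M. Boffi, S. Tu and J.-J. E. Slotine, "Regret bounds for adaptive nonlinear control," arXiv:2011.13101, 2020.
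4. C. E. Rohrs, L. Valavani, M. Athans and G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Trans. Automat. Control*, 1985.
5. B. D. O. Anderson et al., *Stability of Adaptive Systems: Passivity and Averaging Analysis*. MIT Press, 1986.
6. K. S. Narendra and A. M. Annaswamy, *Stable Adaptive Systems*. Prentice Hall, 1989.
7. A. S. Morse, "High-order parameter tuners for the adaptive control of linear and nonlinear systems," in *Systems, Models and Feedback*. Birkhäuser, 1992.
8. R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Systems Control Lett.*, 1983.
9. Y. Wang, G. Pin, A. Serrani and T. Parisini, "Removing SPR-like conditions in adaptive feedforward control of uncertain systems," *IEEE Trans. Automat. Control*, 2020.
10. M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, 2000.
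11. A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Automat. Control*, 2013.
12. H. Fokkema, D. van der Hoeven, T. Lattimore and J. J. Mayo, "Online Newton method for bandit convex optimisation," *COLT*, 2024.
13. A. Cassel and T. Koren, "Bandit linear control," *NeurIPS*, 2020.
14. Y. J. Sun, S. Newman and E. Hazan, "Optimal rates for bandit nonstochastic control," *NeurIPS*, 2023.
15. D. Wierstra et al., "Natural evolution strategies," *J. Mach. Learn. Res.*, 2014.
16. T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," *COLT*, 2023.
17. A. Carpentier, C. Vernade and Y. Abbasi-Yadkori, "The elliptical potential lemma revisited," arXiv:2010.10182, 2020.
18. M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," *NeurIPS*, 2020.
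19. R. Paes Leme and J. Schneider, "Contextual search via intrinsic volumes," *FOCS*, 2018.

# Appendix

Appendix A collects notation and Gaussian identities. Appendix B proves the results of Section 4, and Appendix C proves Theorem 3.

## A Definitions and Gaussian identities

Let $\Phi$ be a linear map from $\mathbb R^N$ to a real Hilbert space. For a state $(\vartheta,P)$ and the sample (4), define

$$Q(\Phi)=\mathbb E_\xi\|\Phi\tilde\theta\|^2=\|\Phi(\vartheta-\theta^*)\|^2+\|\Phi P^{-1/2}\|_F^2.$$

Then $\sqrt Q$ is a seminorm, and $Q(\Phi)\le5\|\Phi\|^2$. In particular $Q(\Phi)\le1$ if $\|\Phi\|\le1/3$.

**Mixture formula.** The Lévy density $(2\pi)^{-1/2}\lambda^{-3/2}\mathrm e^{-1/(2\lambda)}$ on $(0,\infty)$ has Laplace transform $\mathrm e^{-\sqrt{2s}}$. Let $\nu_\tau$ be the measure with this density multiplied by $\mathrm e^{-\lambda\tau^2/2}$. Then

$$f_\tau(x)=\int(1-\mathrm e^{-\lambda x^2/2})\,\nu_\tau(d\lambda),\qquad
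\int\lambda\,\nu_\tau(d\lambda)=\frac{\mathrm e^{-\tau}}{\tau}\quad(\tau>0). \tag{13}$$

Also $0\le f_\tau(x)\le\min\{1,x\}$. If $0<Q\le1$ and $\tau^2\le Q$, then

$$\int_{1/(2Q)}^{1/Q}\lambda\,\nu_\tau(d\lambda)\ge\frac{\mathrm e^{-3/2}}{2\sqrt{2\pi Q}}\ge\frac1{25\sqrt Q}. \tag{14}$$

**Tilting.** Weight the standard Gaussian law of $\xi$ by $\mathrm e^{-\lambda\|y+B\xi\|^2/2}$ and normalize. Completing the square shows that the resulting law is

$$\mathsf N(-B^*Ry,\ I-B^*RB),\qquad R=\lambda(I+\lambda BB^*)^{-1}. \tag{15}$$

**Moments.** Put $n=\|\xi\|^2$. By rotational symmetry, for every polynomial $p$,

$$\mathbb E[\|y+B\xi\|^2p(n)]=\|y\|^2\,\mathbb Ep(n)+\|B\|_F^2\,\mathbb E[np(n)]/N. \tag{16}$$

The first three moments of $n$ are $N$, $N(N+2)$ and $N(N+2)(N+4)$.

## B Stability analysis

### B.1 The Lyapunov inequality

**Lemma 1.** *Fix a state, a map $\Phi$ with $\|\Phi\|\le1/3$, and a vector $d$. Let $e=\Phi\tilde\theta+d$, $F=f_\tau(\|e\|)$ and $Q=Q(\Phi)$. Then one update satisfies*

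$$\mathbb EV^+-V\le-c_0\gamma\,Q^{3/4}\mathbf 1\{Q\ge\tau^2\}+\frac{2\gamma}{\tau}\|d\|^2+16N\gamma^2(Q+\|d\|^2).$$

*Proof.* **Step 1: the projections.** Since $\|\theta^*\|\le1$, the projection in (7) does not increase the distance to $\theta^*$ in the $P'$ norm. After it, $\|\vartheta^+-\theta^*\|\le2$. Raising an eigenvalue $p<N$ to $N$ therefore increases the first term of $V$ by at most $4(N-p)$. It decreases the second term by

$$16N\big((p/N)^{-1/4}-1\big)\ge4(N-p).$$

Hence $V^+\le V(\vartheta',P')$.

**Step 2: a pathwise bound.** Put

$$z=P^{1/2}(\vartheta-\theta^*),\qquad S=(P/N)^{-1/4}\preceq I,\qquad X=\beta F(\xi\xi^T-I)\succeq-\tfrac12I.$$

Equation (6) says that $P'=P^{1/2}(I+X)P^{1/2}$ and $\vartheta'=\vartheta-\gamma F(P')^{-1}P^{1/2}\xi$. The first term of $V(\vartheta',P')$ is therefore

$$z^T(I+X)z-2\gamma Fz^T\xi+\gamma^2F^2\xi^T(I+X)^{-1}\xi.$$

The map $\Sigma\mapsto\operatorname{tr}\Sigma^{1/4}$ is concave, and $(I+X)^{-1}\preceq I-X+2X^2$. The tangent bound at $\Sigma=NP^{-1}$ gives

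$$\operatorname{tr}(P'/N)^{-1/4}-\operatorname{tr}S\le\tfrac14\operatorname{tr}\big[S((I+X)^{-1}-I)\big]\le-\tfrac14\operatorname{tr}(SX)+\tfrac12\operatorname{tr}X^2.$$

Using $\beta=\gamma/(8N)$ and $\operatorname{tr}(\xi\xi^T-I)^2\le n^2+N$, we obtain

$$V^+-V\le FD+\gamma^2F^2\Big(2n+\frac{n^2+N}{8N}\Big), \tag{17}$$

where

$$D=-2\gamma z^T\xi+\beta\big((z^T\xi)^2-\|z\|^2\big)-\frac\gamma2\big(\xi^TS\xi-\operatorname{tr}S\big).$$

Put $B=\Phi P^{-1/2}$, $m=Bz$ and $y=m+d$, so that $e=y+B\xi$. By $F\le\|e\|$ and (16), the last term of (17) has expectation at most

$$8N\gamma^2\,\mathbb E\|e\|^2\le16N\gamma^2(Q+\|d\|^2).$$

**Step 3: the drift at one scale.** Fix $\lambda>0$. Let $F_\lambda=1-\mathrm e^{-\lambda\|e\|^2/2}$ and $\omega=\mathbb E\mathrm e^{-\lambda\|e\|^2/2}$. Since $\mathbb ED=0$, we have $\mathbb E[F_\lambda D]=-\omega\,\tilde{\mathbb E}D$, where $\tilde{\mathbb E}$ refers to the law (15). With $v=B^*Ry$,

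$$\tilde{\mathbb E}D=2\gamma\langle m,Ry\rangle+\beta\big(\langle m,Ry\rangle^2-\langle m,Rm\rangle\big)-\frac\gamma2v^TSv+\frac\gamma2\operatorname{tr}(SB^*RB).$$

We have $\beta\le\gamma$ and

$$2\langle m,Ry\rangle=\langle m,Rm\rangle+\langle y,Ry\rangle-\langle d,Rd\rangle.$$

Also $v^TSv\le\|v\|^2\le\langle y,Ry\rangle$, because $RBB^*R\preceq R$. Since $R\preceq\lambda I$ and $\omega\le1$, it follows that

$$\mathbb E[F_\lambda D]\le-\frac{\gamma\omega}{2}\big(\langle y,Ry\rangle+\operatorname{tr}(SB^*RB)\big)+\gamma\lambda\|d\|^2. \tag{18}$$

The expression in parentheses is nonnegative at every scale.

**Step 4: a lower bound at coarse scales.** Let $s_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $S$. Put $a_i=\|\Phi u_i\|^2/N$, so that $\sum_i a_i\le1$. Put $\sigma=\|B\|_F$. Then $\sigma^2=\sum_ia_is_i^4$, and Hölder's inequality gives

$$\operatorname{tr}(SB^*B)=\sum_ia_is_i^5\ge\sigma^{5/2}.$$

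Suppose that $\lambda Q\le1$ and $\|d\|^2<Q$. Then $R\succeq\lambda I/2$. Also $\mathbb E\|e\|^2\le4Q$, so $\omega\ge\mathrm e^{-2}$ by Jensen's inequality. Since $\|m\|^2+\sigma^2=Q\le1$,

$$\|y\|^2+\sigma^{5/2}\ge\tfrac12\big(\|m\|^{5/2}+\sigma^{5/2}\big)-\|d\|^2\ge2^{-5/4}Q^{5/4}-\|d\|^2.$$

Substituting in (18) gives

$$\mathbb E[F_\lambda D]\le-\frac{\gamma\lambda}{75}Q^{5/4}\mathbf 1\{\lambda Q\le1\}+2\gamma\lambda\|d\|^2. \tag{19}$$

If $\lambda Q>1$ or $\|d\|^2\ge Q$, then (19) follows directly from (18). So (19) holds for every $\lambda$.

Integrate (19) against $\nu_\tau$ and use (13) and (14). Since $75\cdot25<2000$, the lemma follows. ∎

### B.2 Regression

*Proof of Theorem 1.* Apply Lemma 1 conditionally on $\mathcal F_k$, with $Q=Q(\Phi_k)$. We have $Q^{3/4}\mathbf 1\{Q\ge\tau^2\}\ge Q-\tau^2$ and $16N\gamma=c_0/2$. Hence

$$\mathbb E[V_{k+1}-V_k\mid\mathcal F_k]\le-\frac{c_0\gamma}2Q+c_0\gamma\tau^2+\frac{3\gamma}{\tau}\|d_k\|^2.$$

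The quantity $\mathbb E[\|e_k\|^2\mid\mathcal F_k]$ equals $Q$ if $d_k=0$, and is at most $2Q+2\|d_k\|^2$ in general. Sum over $k$, using $V\ge0$ and $V_0\le17N^2$. ∎

*Proof of Corollary 1.* The normalized residual has the form (1) with $d_k=0$. So $\sum_k\|e_k\|^2<\infty$ almost surely. Choose a norm $|\cdot|$ in which $A_m$ has norm $a<1$. Then

$$|x_{k+1}|\le(a+C\|e_k\|)|x_k|+C(1+\|e_k\|).$$

Since $e_k\to0$, the state is bounded. The unnormalized residual is therefore square summable. The tracking error is the response of a stable linear system to that residual, so it is square summable too. ∎

### B.3 The state changes slowly

**Lemma 2.** *Suppose that $\delta=3\gamma\sqrt N\le1/3$. Consider an update with any score $F\in[0,1]$, which may depend on $\xi$. Fix $\Phi$, and let $Q$ and $Q^+$ be the values of $Q(\Phi)$ before and after the update. Then*

$$(1-\delta)^2Q\le\mathbb EQ^+\le(1+\delta)^2Q,\qquad \mathbb P(Q^+\ge Q/4)\ge\tfrac12.$$

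*Proof.* The projection is nonexpansive in the $P'$ norm, and $P\preceq2P'$. Hence

$$\|\vartheta^+-\vartheta\|_P\le\sqrt2\,\|\vartheta'-\vartheta\|_{P'}\le2\gamma\|\xi\|.$$

With $\sigma=\|\Phi P^{-1/2}\|_F$, this gives $\|\Phi(\vartheta^+-\vartheta)\|\le2\gamma\|\xi\|\sigma$. Next, $P'\succeq(1-\beta)P\succeq(1-\beta)NI$, so

$$(1-\beta)P\preceq P^+\preceq\frac{P'}{1-\beta}\preceq\frac{1+\beta n}{1-\beta}P.$$

Thus $|\sigma^+-\sigma|\le\beta(1+n)\sigma$. Together these bounds give

$$|\sqrt{Q^+}-\sqrt Q|\le\varepsilon\sqrt Q,\qquad \varepsilon=2\gamma\|\xi\|+\beta(1+n).$$

We have $\mathbb E\varepsilon^2\le\delta^2$. Minkowski's inequality gives the first claim. The second follows from $\mathbb P(\varepsilon>1/2)\le4\delta^2$. ∎

### B.4 Regularity of the two plant classes

*Proof of Proposition 1.* The bound on $e^0$ and the first bound in (11) follow from exponential stability. For the second bound, extend $v$ by zero to negative times and put $y=\mathcal Wv$. Each $\chi_l$ is supported in $[l-1,l+2]$, and its derivatives are bounded uniformly in $l$.

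*Class (S).* Let $U(t,s)$ be the transition matrix. Differentiating $\chi_ly$ gives

$$\mathcal W[\chi_lv](t)=\chi_l(t)y(t)-\int_0^tU(t,s)\dot\chi_l(s)y(s)\,ds.$$

So $\|\mathcal W[\chi_lv]\|_k\le C\rho^{k-l}\|y\|_{L^2[l-1,l+2]}$ for some $\rho<1$, as required.

*Class (O).* Let $n^*$ be the least relative degree of the nonzero components of $W$. Put $W_1=(s+1)^{n^*}W$ and $w=(s+1)^{-n^*}[v]$. Then $y=\mathrm e^{-hs}W_1[w]$, and $\|W_1(i\omega)\|$ is bounded away from zero. Hence

$$W_1^\dagger(s)=\frac{W_1(-s)^T}{W_1(-s)^TW_1(s)}$$

is proper and has no imaginary poles. Its two-sided convolution kernel is a Dirac term plus an exponentially decaying function. Since $w$ is bounded and $W_1^\dagger W_1=1$, we have $w=\mathrm e^{hs}W_1^\dagger[y]$. Therefore, for some $\rho<1$,

$$\|w\|_{L^2[l-1,l+2]}\le C\sum_{u\ge0}\rho^{|u-l|}\|y\|_u.$$

The Leibniz rule, applied to $\chi_lv=\chi_l\,(\frac d{dt}+1)^{n^*}w$, gives

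$$\mathcal W[\chi_lv]=\sum_{j=0}^{n^*}(-1)^j\binom{n^*}{j}\frac{\mathrm e^{-hs}W_1(s)}{(s+1)^j}\big[\chi_l^{(j)}w\big].$$

Every filter on the right is stable and proper. After increasing $\rho<1$ if necessary, $\|\mathcal W[\chi_lv]\|_k\le C\rho^{k-l}\|w\|_{L^2[l-1,l+2]}$. Combining the two bounds proves (11). ∎

### B.5 The dynamical tuner

*Proof of Theorem 2.* Constants $C$ depend only on $\kappa$ and $\rho$. Put $\eta=\sqrt\rho$. Take $H$ large enough that $H\ge3\kappa/(1-\rho)$ and $\mathrm e^{8/H}\le1/\eta$.

Let $e_k$, $e^0_k$ and $d_k$ be the restrictions of $e/H$, $e^0/H$ and $d/H$ to block $k$, viewed as vectors in $L^2[k,k+1]$. Define

$$\Phi_{k,l}x=H^{-1}\mathcal W[\chi_l\,x^T\phi]\big|_{[k,k+1]},\qquad \Phi_k=\sum_{l=0}^k\Phi_{k,l}.$$

By causality, $\Phi_kx$ is the restriction of $H^{-1}\mathcal W[x^T\phi]$ to block $k$, and

$$e_k=\sum_{l=0}^k\Phi_{k,l}\tilde\theta_l+e^0_k+d_k.$$

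By (11), every partial sum of the $\Phi_{k,l}$ over $l$ has norm at most $1/3$, and

$$\|\Phi_{k,l}x\|\le\kappa\rho^{k-l}\sum_{u\ge0}\rho^{|u-l|}\|\Phi_ux\|. \tag{20}$$

Let $Q_i$ denote $Q$ for the state in force during block $i$. Let $\mathcal G_i$ be generated by all the round boundaries and by the vectors $\xi$ of the rounds completed before block $i$. For deterministic $\Phi$, we have $Q_i(\Phi)=\mathbb E[\|\Phi\tilde\theta_i\|^2\mid\mathcal G_i]$. Lemma 2 applies with $\delta\le3H^{-3}$, and gives

$$\mathrm e^{-2/H}Q_i(\Phi)\le\mathbb E[Q_{i+1}(\Phi)\mid\mathcal G_i]\le\mathrm e^{2/H}Q_i(\Phi). \tag{21}$$

Put $q_k=\mathbb EQ_k(\Phi_k)\le1$ and $\mathcal Q=\sum_{k<T}q_k$. We first bound the transients by $\mathcal Q$, and then bound $\mathcal Q$ by the decrease of $V$.

**Step 1: transients.** Let $g_l=\kappa\sum_{u\ge0}\eta^{|u-l|}\sqrt{q_u}$. For $l\le i\le k$ we have $|u-i|\le|u-l|+k-l$. So (20), (21) and Minkowski's inequality give

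$$(\mathbb E\|\Phi_{k,l}\tilde\theta_i\|^2)^{1/2}\le\eta^{k-l}g_l.$$

By Cauchy–Schwarz, $g_l^2\le C\sum_u\eta^{|u-l|}q_u$. Using $q_u\le1$ for $u\ge T$, we get $\sum_{l<T}g_l^2\le C(1+\mathcal Q)$. Young's convolution inequality now yields

$$\sum_{k<T}\mathbb E\|e_k-d_k\|^2\le C(1+\mathcal Q). \tag{22}$$

For $1\le j\le k+1$, write $i=k-j+1$ and define

$$\Psi_{k,j}=\sum_{l<i}\Phi_{k,l},\qquad w_{k,j}=e_k^0+\sum_{l<i}\Phi_{k,l}\tilde\theta_l.$$

These sums contain only lags $k-l\ge j$. The same argument therefore gives

$$\sum_{j-1\le k<T}\mathbb E\big[Q_i(\Psi_{k,j})+\|w_{k,j}\|^2\big]\le C\eta^{2j}(1+\mathcal Q). \tag{23}$$

**Step 2: the drift of $V$.** Let $\mathcal E_{k,j}$ be the event that blocks $i,\dots,k$ form a round. On this event,

$$e_k=(\Phi_k-\Psi_{k,j})\tilde\theta_i+(w_{k,j}+d_k),$$

and the last term is $\mathcal G_i$-measurable. For $j>H$, Lemma 1 therefore applies conditionally on $\mathcal G_i$. Since $\sqrt{Q_i}$ is a seminorm,

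$$\mathbf 1\{Q_i(\Phi_k-\Psi_{k,j})\ge\tau_j^2\}\ge\mathbf 1\{Q_i(\Phi_k)>4\tau_j^2\}-\tau_j^{-2}Q_i(\Psi_{k,j}).$$

Recall that $N\gamma=H^{-3}$. The conditional drift of $V$ in this round, divided by $\gamma$, is thus at most

$$-c_0\tau_j^{3/2}\mathbf 1\{Q_i(\Phi_k)>4\tau_j^2\}+32H^{-3}Q_i(\Phi_k)+\frac3{\tau_j}\big(Q_i(\Psi_{k,j})+\|w_{k,j}+d_k\|^2\big).$$

Define

$$G_k=\sum_{H<j\le k+1}\tau_j^{3/2}\,\mathbb P\big(\mathcal E_{k,j},\ Q_{k-j+1}(\Phi_k)>4\tau_j^2\big).$$

We sum the drift over all rounds that end by time $T$. Rounds of length at most $H$ leave $V$ unchanged. For fixed $k$ the events $\mathcal E_{k,j}$ are disjoint, and $Q_i=Q_k$ on each of them. For the disturbance we use $\tau_j\ge\tau$. For the transients we drop the indicator of $\mathcal E_{k,j}$ and use (23) with $\tau_j^{-1}\le\eta^{-j}$. Since $V\ge0$ and $V_0/\gamma\le17H^3N^3$, the result is

$$c_0\sum_{k<T}G_k\le17H^3N^3+32H^{-3}\mathcal Q+C\eta^H(1+\mathcal Q)+\frac6\tau\sum_{k<T}\|d_k\|^2. \tag{24}$$

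**Step 3: long rounds occur often enough.** We show that

$$q_k\le C\big(\mathrm e^{-14k/H}+\tau+H^2G_k\big). \tag{25}$$

Fix $k$ and put $Z_i=Q_i(\Phi_k)\le1$. By (21), $\mathrm e^{-2i/H}Z_i$ is a supermartingale. Let $J$ be the largest integer in $[0,k]$ with $\mathrm e^{-8J/H}\ge\tau$. Then $\tau_j=\mathrm e^{-8j/H}$ for $0\le j\le J$.

Let $\iota$ be the first $i\ge k-J$ at which either $Z_i\le16\tau_{k-i}^2$ or $k-i\le H$. In both cases $Z_\iota\le\mathrm e^{16}\tau_{k-\iota}^2$. Optional stopping gives

$$q_k\le\mathbb E\big[\mathrm e^{2(k-\iota)/H}Z_\iota\big]\le\mathrm e^{16}\,\mathbb E\,\mathrm e^{-14(k-\iota)/H}.$$

If $k-\iota=j-1<J$, then neither stopping condition held at time $k-j$. Hence

$$q_k\le C\mathrm e^{-14J/H}+C\sum_{H<j\le J}\mathrm e^{-14j/H}\,\mathbb P(Z_{k-j}>16\tau_j^2). \tag{26}$$

By the choice of $J$, the first term is at most $C(\mathrm e^{-14k/H}+\tau)$.

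The event $\mathcal E_{k,j}$ depends only on the round boundaries at times $k-j+1,\dots,k+1$. It is therefore independent of $Z_{k-j}$. Its probability is at least $H^{-2}(1-1/H)^{j-1}\ge H^{-2}\mathrm e^{-2j/H}$. The last claim of Lemma 2, applied conditionally on $\mathcal G_{k-j}$, gives

$$\mathbb P\big(\mathcal E_{k,j},\ Z_{k-j+1}>4\tau_j^2\big)\ge\tfrac12H^{-2}\mathrm e^{-2j/H}\,\mathbb P(Z_{k-j}>16\tau_j^2).$$

Since $\tau_j^{3/2}=\mathrm e^{-12j/H}$, the sum in (26) is at most $2H^2G_k$. This proves (25).

**Step 4: conclusion.** Sum (25) over $k<T$ and substitute (24). Using $H^2\sum_{k<T}\|d_k\|^2=\int_0^T\|d\|^2dt$, we obtain

$$\mathcal Q\le C\Big(H^5N^3+\tau T+\tau^{-1}\int_0^T\|d\|^2dt\Big)+C\big(H^{-1}+H^2\eta^H\big)\mathcal Q.$$

Choose $H_0$ so that the last coefficient is at most $1/2$ for all $H\ge H_0$. Since $\mathcal Q\le T$ is finite, that term can be absorbed on the left. Finally, $\int_0^T\|e\|^2dt=H^2\sum_{k<T}\|e_k\|^2$, so (22) gives (12). For $d=0$ and $\tau=0$, let $T\to\infty$. ∎

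### B.6 The universal tuner

*Proof of Corollary 2.* The tuner proceeds in runs $m=3,4,\dots$. Run $m$ starts a fresh dynamical tuner with $H=m$ and $\tau=0$, feeds it $e/m$, and applies $m$ times its parameter. The run ends after the first block at which its accumulated error energy exceeds $m^{10}N^3$.

Between runs, apply $\theta=0$ for $M$ time units, where $M$ is the least integer exceeding every value of $\|\theta\|$ applied so far. At the start of the next run, the response to all earlier inputs and to the initial condition is at most

$$C\big(1+(1+M)\rho^M\big)\rho^k\le C'\rho^k$$

on block $k$ of that run. The constant $C'$ is deterministic and independent of $m$.

Absorb the bound on $\phi$ into $\mathcal W$. The estimates in Proposition 1 do not depend on the starting time. So, conditionally on the past, every run faces a regular model with the same $(\kappa,\rho)$ and with parameter $\theta^*/m$.

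For $m\ge\max\{H_0,\|\theta^*\|\}$, Theorem 2 bounds the expected error energy of the uninterrupted run by $Cm^9N^3$. By Markov's inequality, the run ends with conditional probability at most $C/m$. Hence almost surely some run never ends. The energy of that run is at most its threshold, and the energy before it is finite. ∎

## C Lower bounds

*Proof of Theorem 3(a).* Put $\varepsilon=\frac12T^{-1/N}$. Simulate the tuner with every error equal to $\varepsilon/3$, and let $\theta_0,\dots,\theta_{T-1}$ be its parameters. Since $T\varepsilon^N<1$, a volume comparison gives a point $\theta^*$ of the unit ball at distance at least $\varepsilon$ from all of them. Set

$$\Phi_k=\frac{\varepsilon\,\tilde\theta_k^T}{3\|\tilde\theta_k\|^2}.$$

Then $\|\Phi_k\|\le1/3$ and $e_k=\varepsilon/3$, so the actual run agrees with the simulation. Its regret is $T\varepsilon^2/9$. ∎

*Proof of Theorem 3(b).* Draw $\theta^*$ uniformly from $\{\pm N^{-1/2}\}^N$. Let $g_k$ be independent standard normal variables, put $M=3\sqrt{\log N}$, and set

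$$\Phi_k=\frac{g_k\mathbf 1\{|g_k|\le M\}}{3M}I.$$

Let $T=\lfloor c_1N^2\rfloor$, where $c_1$ is a small absolute constant.

Consider an auxiliary experiment in which the tuner receives $|g_k|r_k/(3M)$, with $r_k=\max\{\|\tilde\theta_k\|,1/2\}$. The two experiments agree until $|g_k|>M$ or $\|\tilde\theta_k\|<1/2$. Let $Y$ be the transcript of the first $T$ steps of the auxiliary experiment, including the tuner's randomness.

Fix a query $\theta$. For every parameter in the cube, $r^2/(1+\|\theta\|^2)$ lies in $[1/13,2]$. Flipping coordinate $i$ of $\theta^*$ changes $r^2$ by at most $4|\theta^{(i)}|/\sqrt N$, where $\theta^{(i)}$ is coordinate $i$ of the query. The relative entropy between the two feedback laws is at most that between the corresponding centered Gaussians, which is at most

$$\frac{C(\theta^{(i)})^2}{N(1+\|\theta\|^2)^2}.$$

The sum of these bounds over $i$ is at most $C/N$. Independence of the coordinates, convexity of relative entropy and the chain rule give

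$$I(\theta^*;Y)\le\sum_iI(\theta^*_i;Y\mid\theta^*_{-i})\le CT/N.$$

Let $\mathcal B$ be the event that some query lies within distance $1/2$ of $\theta^*$. Such a query has at most $N/4$ incorrect signs. If $Y$ and $\theta^*$ were independent, Hoeffding's inequality would bound the probability of $\mathcal B$ by $T\mathrm e^{-N/8}$. Fano's inequality therefore gives

$$\mathbb P(\mathcal B)\le\frac{CT/N+\log2}{N/8-\log T}\le\frac14$$

for small $c_1$ and large $N$.

With probability tending to one, $\max_{k<T}|g_k|\le M$ and $\sum_{k<T}g_k^2\ge T/2$. So with probability at least $1/2$ the experiments agree and the regret is at least $T/(72M^2)$. By averaging, some fixed parameter and feature sequence give expected regret at least $cN^2/\log N$. ∎
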